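# Doubting the Status Quo: How the Outcome Model Determines Whether Thompson Sampling Learns to Be Fair

Claude

*Autonomous unpublished manuscript*

## Abstract

Chohlas-Wood et al. (2021) learn equitable policies by repeatedly drawing an outcome model from a posterior and solving a linear program that trades reward against group disparities. We ask whether the model should contain group main effects when those effects are zero. If disparities in outcomes are penalized, this choice can decide whether the algorithm learns at all. For linear models with the usual posterior inflation, we prove a frequentist regret bound of $\tilde O(\kappa\sqrt T/\rho)$, with polynomial dependence on the dimension. Here $\rho$ is the smallest canonical correlation between the penalized group contrasts and the model's baseline covariates, and $\kappa$ is a condition number of the features. Both equal one for tabular models. We prove a matching lower bound, up to logarithms, for all $\kappa$ and all $\rho$ below an inverse polylogarithm. In particular, a correct model of dimension $O(\log T)$ can incur linear regret, while adding group indicators whose true coefficients are zero reduces the regret to $\tilde O(\sqrt T)$. Our analysis does not require draws to be optimistic. It shows that pessimism forces the linear program to gather information.

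## 1 Introduction

Agencies that allocate scarce assistance often have to learn its effects while they distribute it. Chohlas-Wood et al. (2021) study this problem for a public defender who offers clients rides to court. Their policymaker values the average outcome and pays a penalty for each disparity between groups, whether in spending or in outcomes. With known treatment effects, the best policy solves a linear program (LP). With unknown effects, one of their main proposals is Thompson sampling: draw an outcome model from the posterior and solve the LP for that draw. The method does well in their simulations, which penalize spending disparities, but comes without a regret guarantee.

To run it, an analyst must choose the outcome model. Suppose that, without assistance, all groups have the same mean outcome. A main effect for group membership then adds variance and predicts nothing, so omitting it seems harmless. We ask whether it is.

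We find that it can be very costly. Under a penalty on outcome disparities, an untried intervention looks unfair in almost every posterior draw, because its sampled effects differ across groups by chance. If the model is certain that the status quo is fair, the LP avoids the intervention and the uncertainty persists. If the model has group main effects, the sampled status quo also looks slightly unfair. The LP then uses small amounts of the intervention to offset these spurious disparities, and in doing so collects data.

We prove that this mechanism yields square-root regret in every finite linear model, with arbitrary budgets and overlapping groups. The group indicators can be replaced by covariates correlated with them, at a cost inversely proportional to the correlation. We also prove that this cost is unavoidable for the algorithm.

Section 2 discusses earlier work, and Section 3 illustrates the mechanism. Section 4 gives the formal setting. Section 5 proves the central inequality and states the upper and lower bounds. Section 6 discusses their scope, and the appendices contain the remaining proofs.

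## 2 Related Work

Square-root regret is attainable for concave objectives by confidence-bound methods (Agrawal and Devanur, 2014). Chzhen et al. (2023) attain it in the rideshare problem with spending-parity constraints, using a dual method. For Thompson sampling combined with an LP, the standard guarantees are Bayesian and average over the prior (Russo and Van Roy, 2014; Ferreira et al., 2018). Our bounds hold for each true parameter.

The usual frequentist analyses of linear Thompson sampling inflate the posterior so that a draw is optimistic with constant probability (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). We borrow from Abeille and Lazaric the idea of relating the gradient of the optimal value to the action played. Abeille et al. (2025) dispense with optimism on smooth, strongly convex action sets. In all these settings the optimal value is convex in the parameter. Outcome parity destroys that convexity.

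The closest work is that of Gangrade and Saligrama (2025), who sample LPs with unknown constraints. They note that perturbing the constraints independently introduces factors exponential in their number, and they restore optimism by coupling the perturbations. Our setting has penalties and finitely many actions. We keep the ordinary Gaussian draw and identify a property of the model that makes it sufficient. Abe et al. (2026) analyze Thompson sampling in another saddle-point problem, zero-sum games. Known failures of linear and combinatorial Thompson sampling concern posteriors with too little inflation (Hamidi and Bayati, 2020; Zhang and Combes, 2021), whereas our lower bound holds at every level of inflation.

Finally, Kleinberg et al. (2018) argue for including protected attributes because they carry predictive information, and Bastani et al. (2021) show that diverse covariates can replace deliberate exploration. In our setting, covariates with no predictive value help through the uncertainty in their coefficients. We are not aware of an earlier result of this kind.

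## 3 Exploring in the Presence of Parity Penalties

### 3.1 Motivating Example

Consider $m$ courthouses, each serving two equally large groups labeled $\xi=\pm1$. Each client also has a covariate $z=\pm1$, such as neighborhood, whose correlation with $\xi$ is $\rho$. The analyst models the mean outcome at courthouse $i$, under assistance level $a\in[0,1]$, as

$$\tfrac12(\alpha_i+u_iz+v_ia\xi).\tag{1}$$

This model allows assistance to favor one group, but it has no main effect for group membership.

Suppose assistance has a small direct benefit $\Delta$ and is offered to everyone at the same average level $\bar a$. Penalizing the outcome gap at each courthouse costs

$$\frac1{2m}\sum_{i=1}^m|\rho u_i+\bar av_i|.\tag{2}$$

In truth $u=v=0$, so everyone should receive full assistance.

### 3.2 Exploration from Baseline Uncertainty

The following heuristic ignores factors of $m$. After $t$ clients and $n$ rides, sampled values of $u_i$ have size $t^{-1/2}$, and sampled values of $v_i$ have size $n^{-1/2}$. While $\Delta\ll n^{-1/2}$, the LP raises $\bar a$ only until $\bar av_i$ is comparable to $\rho u_i$. Rides therefore accumulate at rate $\rho\sqrt{n/t}$, giving $n\approx\rho^2t$.

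A benefit below $1/(\rho\sqrt T)$ is thus mostly forgone, which suggests regret of order $\sqrt T/\rho$. Weaker forms of assistance, such as vouchers, can make matters worse. They let the LP offset the same sampled disparity while revealing less about $v$.

## 4 Sampling Equitable Policies

Contexts $X_t$ are drawn independently from a known distribution $p$ with finite support $\mathcal X$, and actions lie in a finite set $\mathcal A$. For a pair $j=(x,a)$, the outcome is $\phi_j^\top\theta^*$ plus centered 1-sub-Gaussian noise, drawn independently each time the pair occurs. We assume $\|\phi_j\|\le1$ and $\|\theta^*\|\le\sqrt d$, where $d$ is the dimension.

We represent a policy $\pi$ by $q_j=p_x\Pr(\pi(x)=a)$. The policies that meet the budget in expectation form a nonempty polytope $\mathcal Q$. Groups $g$ are arbitrary nonempty subsets of $\mathcal X$. The utility of Chohlas-Wood et al., evaluated at parameter $\theta$, is

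$$U_\theta(q)=\mathbb E[r]-\sum_{g,\ell}\lambda_{g,\ell}\,\bigl|\mathbb E[f_\ell\mid X\in g]-\mathbb E[f_\ell]\bigr|,\qquad\lambda_{g,\ell}\ge0.$$

We take

$$r(x,a,y)=r^0(x,a)+r^1(x)y,\qquad f_\ell(x,a,y)=f^0_\ell(x,a)+f^1_\ell(x)y.$$

This covers their example rewards, along with parity in spending, actions, and outcomes. Write $V(\theta)=\max_{q\in\mathcal Q}U_\theta(q)$, and let $q(\theta)$ be any measurable choice of maximizer.

Let $\phi_t$ be the feature vector observed in round $t$, and set

$$\Sigma_t=I+\sum_{t'<t}\phi_{t'}\phi_{t'}^\top,\qquad\hat\theta_t=\Sigma_t^{-1}\sum_{t'<t}\phi_{t'}Y_{t'}.$$

The algorithm draws $\tilde\theta_t\sim N(\hat\theta_t,\gamma^2\Sigma_t^{-1})$ and treats client $t$ according to $q(\tilde\theta_t)$. The choice $\gamma=1$ is the exact posterior under a standard Gaussian prior and noise. We omit the warm-up and budget-pacing steps of the original procedure. The regret is

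$$R_T=\sum_{t=1}^T\bigl[V(\theta^*)-U_{\theta^*}(q(\tilde\theta_t))\bigr].$$

Throughout, $T\ge3$, and $c,C$ denote positive universal constants.

### 4.1 Implicit Welfare Weights

Writing each absolute value as a maximum over $s_{g,\ell}\in[-1,1]$ gives

$$U_\theta(q)=\min_s\mathcal L_\theta(q,s),\qquad\mathcal L_\theta(q,s)=\mathcal L_0(q,s)+\theta^\top G(q,s).$$

Here $\mathcal L_0$ is known and affine in each argument, and

$$G(q,s)=\sum_{j=(x,a)}q_jw_s(x)\phi_j,\qquad w_s(x)=r^1(x)-\sum_{g,\ell}\lambda_{g,\ell}s_{g,\ell}\Bigl(\frac{\mathbf 1\{x\in g\}}{p(g)}-1\Bigr)f^1_\ell(x).$$

Thus $w_s(x)$ is the weight that the multipliers $s$ place on outcomes in context $x$. Define

$$\Lambda=\max_{s,x}|w_s(x)|,\qquad\mathcal W=\operatorname{span}\{w_s\},\qquad\nu=\dim\mathcal W.$$

We assume $\nu\ge1$, since otherwise there is nothing to learn. For $r=f=y$, the space $\mathcal W$ is spanned by the constant function and the penalized group indicators. Both $U_\theta(q)$ and $V(\theta)$ are $\Lambda$-Lipschitz in $\theta$.

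### 4.2 Two Properties of the Outcome Model

The *baseline space* $\mathcal B$ consists of the functions $e:\mathcal X\to\mathbb R$ for which some vector $b$ satisfies $\phi_{(x,a)}^\top b=e(x)$ for all $x$ and $a$. These are the model's main effects. Let $P$ be the orthogonal projection onto $\mathcal B$ in $L_2(p)$, and define

$$\rho=\min_{w\in\mathcal W\setminus\{0\}}\frac{\|Pw\|_{L_2(p)}}{\|w\|_{L_2(p)}}.$$

In words, $\rho^2$ is the smallest uncentered $R^2$ obtained by regressing an element of $\mathcal W$ on the main effects. We also fix a scale $\mu>0$ such that every $e\in\mathcal B$ has a representing vector with $\mu\|b\|^2\le\mathbb E\,e(X)^2$. It affects only a lower-order term.

Next, consider any basis of $\mathbb R^d$ made of feature vectors and coordinate vectors, and expand a feature vector in it. Let $\kappa\ge1$ be the largest absolute coefficient that any such expansion places on a feature vector. This is a version of the circuit imbalance used in linear programming (Ekbatani et al., 2022). It is finite for every finite model.

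For tabular models, $\rho=\kappa=1$. Neither quantity depends on $\theta^*$.

## 5 Regret Bounds on Learning Equitable Policies

### 5.1 Upper Bounds

We begin with two facts, proved in Appendix A. The first is an envelope theorem. The second rests on a classical determinant formula for least squares (Ben-Tal and Teboulle, 1990).

**Lemma 1.** *If $V$ is differentiable at $\theta$, there is an $s$ with $\max_q\mathcal L_\theta(q,s)=V(\theta)$ and $\nabla V(\theta)=G(q(\theta),s)$.*

**Lemma 2.** *For all pairs $j,j'$ and all $t$, we have $|\phi_j^\top\Sigma_t^{-1}\phi_{j'}|\le\kappa\,\phi_j^\top\Sigma_t^{-1}\phi_j$.*

We measure the information gathered by the policy $q(\theta)$ through

$$H_t(\theta)=\sum_jq_j(\theta)\,\phi_j^\top\Sigma_t^{-1}\phi_j\in[0,1].$$

Suppose $\rho>0$. Diagonalizing the form $\langle Pw,w'\rangle$ gives an orthonormal basis $e_1,\dots,e_\nu$ of $\mathcal W$ with $\langle Pe_i,e_{i'}\rangle=\rho_i^2\mathbf 1\{i=i'\}$ and $\rho_i\ge\rho$. Put $\tilde e_i=Pe_i/\rho_i^2\in\mathcal B$, and let $b_i$ be its shortest representing vector. Then

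$$\langle\tilde e_i,e_{i'}\rangle=\mathbf 1\{i=i'\},\qquad\mathbb E\,\tilde e_i(X)^2\le\rho^{-2},\qquad\|b_i\|^2\le(\mu\rho^2)^{-1}.\tag{3}$$

Our central inequality says that if sampling noise lowers the value of the LP, then the sampled policies must be informative.

**Lemma 3 (Pessimism implies information).** *Suppose $\rho>0$, and fix $\Sigma_t$. Let $\delta\sim N(0,\gamma^2\Sigma_t^{-1})$ and $Z=(b_i^\top\Sigma_t\delta)_{i\le\nu}$. Then*

$$V(\theta^*)-\mathbb E\,V(\theta^*+\delta)\le\Lambda\kappa\;\mathbb E\bigl[H_t(\theta^*+\delta)\,\|Z\|\bigr].$$

*Proof.* Write $\Sigma=\Sigma_t$, $\theta=\theta^*+\delta$, and $q^*=q(\theta^*)$. Define

$$h_i=\sum_{j=(x,a)}q^*_je_i(x)\phi_j,\qquad M=\sum_ih_ib_i^\top.$$

Every policy has context marginal $p$, so $b_i^\top G(q,s)=\langle\tilde e_i,w_s\rangle$ for every $q$. By (3), this is the $i$-th coordinate of $w_s$ in the basis $(e_i)$. Consequently,

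$$MG(q,s)=G(q^*,s)\quad\text{for all }q\text{ and }s.$$

Since $V$ is Lipschitz, it is almost surely differentiable at $\theta$. With $s$ from Lemma 1,

$$V(\theta)\ge\mathcal L_\theta(q^*,s)=\mathcal L_{\theta^*}(q^*,s)+\delta^\top G(q^*,s)\ge V(\theta^*)+\delta^\top M\nabla V(\theta).\tag{4}$$

Let $y=\gamma^{-2}\Sigma\delta$. Gaussian integration by parts gives

$$J:=\mathbb E[\nabla V(\theta)\,y^\top]=\mathbb E\bigl[V(\theta)(yy^\top-\gamma^{-2}\Sigma)\bigr].$$

In particular, $J$ is symmetric. Therefore

$$\mathbb E[\delta^\top M\nabla V]=\gamma^2\operatorname{tr}(\Sigma^{-1}MJ)=\gamma^2\operatorname{tr}(\Sigma^{-1}MJ^\top)=\mathbb E[\nabla V^\top\Sigma^{-1}M\Sigma\delta].\tag{5}$$

Now

$$M\Sigma\delta=\sum_{j=(x,a)}q^*_j\phi_j\sum_ie_i(x)Z_i.$$

Lemmas 1 and 2 give $|\nabla V(\theta)^\top\Sigma^{-1}\phi_j|\le\Lambda\kappa H_t(\theta)$ for every $j$. Hence

$$|\nabla V^\top\Sigma^{-1}M\Sigma\delta|\le\Lambda\kappa H_t(\theta)\sum_xp_x\Bigl|\sum_ie_i(x)Z_i\Bigr|\le\Lambda\kappa H_t(\theta)\|Z\|,$$

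where the last step uses Cauchy–Schwarz and orthonormality. Taking expectations in (4) and applying (5) completes the proof. ∎

The matrix $J$ is the Hessian of the Gaussian smoothing of $V$, an object also used in online learning (Abernethy et al., 2014). Here its symmetry equates two responses: that of the welfare weights to noise in a treatment effect, and that of the weighted treatment rate to noise in a main effect. The first causes pessimism, and the second requires the treatment to be used.

The expected information sums to $O(d\log T)$ over the whole horizon, while $\|Z\|$ is of order $\gamma\sqrt{\nu T}/\rho$. This leads to our main result, proved in Appendix B.

**Theorem 1 (Inflated posterior).** *Suppose $\rho>0$. Let $\beta=\sqrt d+\sqrt{2\log T+d\log(1+T)}$ and $\gamma\ge\beta\sqrt{\log T}$. Then*

$$\mathbb E R_T\le C\,\Lambda\gamma d\sqrt\nu\;\frac\kappa\rho\;\sqrt{T+\mu^{-1}\log T}\;\log^{3/2}T.$$

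With the smallest permitted $\gamma$ and $T\ge1/\mu$, the bound is

$$\tilde O\Bigl(\frac{\kappa\sqrt\nu}{\rho}\,\Lambda d^{3/2}\sqrt T\Bigr).$$

This is the usual rate for linear Thompson sampling multiplied by $\kappa\sqrt\nu/\rho$. It needs no gap or nondegeneracy assumption on the LP. It is also independent of the costs, the budget, and all penalties on spending or actions.

For a fixed model, the same exponent holds without inflation.

**Theorem 2 (Exact posterior).** *Fix $p$, the features, and the weights $\{w_s\}$, with $\rho>0$. Fix $\varepsilon\in(0,1)$ and any $\gamma>0$, including $\gamma=1$. As $T\to\infty$, we have $R_T\le T^{1/2+o(1)}$ with probability at least $1-\varepsilon$. The bound is uniform in $\theta^*$, the costs, the budget, and the parts of the utility that do not involve outcomes.*

### 5.2 Lower Bounds

The factors $\kappa$ and $1/\rho$ are both necessary. Appendix C proves this using the example of Section 3.

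**Theorem 3 (Tightness).** *Let $\gamma\ge1$, let $k\ge1$ be a power of two, and let $0\le\rho\le c/\log^3T$. There is a correctly specified problem with this value of $\rho$, standard Gaussian noise, and*

$$k\le\kappa\le6k,\qquad\Lambda=2,\qquad d,\ \nu,\ 1/\mu\le C\log T,$$

*such that, with probability at least $1/2$,*

$$R_T\ge c\min\Bigl\{T,\ \frac{\kappa\sqrt T}{\rho\log^2T}\Bigr\}.$$

*When $\rho=0$, the minimum is $T$.*

On these problems, Theorem 1 and the trivial linear bound match Theorem 3. With the smallest inflation allowed in Theorem 1, the expected regret is therefore

$$\tilde\Theta\bigl(\min\{T,\ \kappa\sqrt T/\rho\}\bigr).$$

We can now answer the question posed in the introduction.

**Corollary 1.** *For every $T$, there are a two-action problem, a correct model of dimension $O(\log T)$, and a value of $\gamma$ for which $\mathbb ER_T\ge cT$. After adding group main effects whose true coefficients are zero, the same algorithm with the same $\gamma$ has $\mathbb ER_T\le C\sqrt T\log^{9/2}T$.*

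*Proof.* Take the problem of Theorem 3 with $\rho=0$ and $k=1$. It has $m=O(\log T)$ courthouses. Enlarge each courthouse's features from $\frac12(1,z,a\xi)$ to $\frac12(1,z,\xi,a\xi)$. The new model has $\rho=1$, $d=4m$, $\nu=m+1$, and $\mu=1/(4m)$. Cramer's rule and Hadamard's inequality give $\kappa\le16$. Choose $\gamma=\beta\sqrt{\log T}$ for the new model, and apply Theorems 3 and 1 to the two models. ∎

A polynomial separation also holds for the exact posterior. With any fixed number $m\ge3$ of courthouses, the smaller model can incur regret of order $T^{1-1/m}$, as shown at the end of Appendix C. Theorem 2 gives $T^{1/2+o(1)}$ for the larger model.

## 6 Discussion

When outcome disparities are penalized, choosing a model also means choosing how Thompson sampling explores. Selecting variables by predictive accuracy can remove the terms that keep the algorithm learning. The quantity $\rho$ offers a check that needs only covariate data. Because correlated covariates suffice for $\rho>0$, protected attributes need not enter the outcome model themselves.

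Two comparisons delimit the phenomenon. First, if only spending or actions are penalized, $V$ is convex. The left side of Lemma 3 is then nonpositive by Jensen's inequality, and the proof of Theorem 1 gives $\tilde O(\Lambda d^{3/2}\sqrt T)$ for every linear model.

Second, Theorem 3 concerns Thompson sampling only. One can instead maximize $U_{\hat\theta_t}(q)+\Lambda\beta\sum_jq_j\|\phi_j\|_{\Sigma_t^{-1}}$. With high probability this objective exceeds the true utility by between zero and twice the bonus, so the standard optimism argument gives $\tilde O(\Lambda d\sqrt T)$ regret.

Our results have limitations. They do not cover the logistic model used in the original simulations. We have not optimized the dependence on $d$ and $\nu$, and the lower bound leaves open the dependence on $\kappa$ when $\rho$ is close to one. Finally, $\rho>0$ is sufficient and cannot be dropped in general, but particular models with $\rho=0$ may still learn well.

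# Appendices

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By the minimax theorem,

$$S(\theta)=\{s:\max_q\mathcal L_\theta(q,s)=V(\theta)\}$$

is nonempty, compact, and convex. Write $q=q(\theta)$. For a direction $v$ and $\epsilon>0$, choose $s_\epsilon\in S(\theta+\epsilon v)$. Then

$$V(\theta+\epsilon v)\ge\mathcal L_{\theta+\epsilon v}(q,s_\epsilon)\ge V(\theta)+\epsilon\,v^\top G(q,s_\epsilon).$$

As $\epsilon\downarrow0$, every limit point of $s_\epsilon$ belongs to $S(\theta)$ by continuity. Thus

$$v^\top\nabla V(\theta)\ge\min_{s\in S(\theta)}v^\top G(q,s)\quad\text{for every }v.$$

The set $G(q,S(\theta))$ is compact and convex, so it contains $\nabla V(\theta)$ by the separation theorem. ∎

*Proof of Lemma 2.* Write $\Sigma_t=DD^\top$, where the columns of $D$ are the coordinate vectors and the observed features. Apply the Cauchy–Binet formula to $[D,u][D,v]^\top=\Sigma_t+uv^\top$. Together with the matrix determinant lemma, this gives

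$$\det(\Sigma_t)\,v^\top\Sigma_t^{-1}u=\sum_F\det[D_F,u]\,\det[D_F,v],$$

where $F$ ranges over sets of $d-1$ columns. If $\det[D_F,\phi_j]\ne0$, Cramer's rule gives $|\det[D_F,\phi_{j'}]|\le\kappa|\det[D_F,\phi_j]|$. Comparing the sums for $(u,v)=(\phi_j,\phi_{j'})$ and $(\phi_j,\phi_j)$ term by term proves the claim. ∎

## B Proofs for Section 5.1

We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemmas 10–11). Let $\chi_t\in\mathbb R^d$ be predictable with $\|\chi_t\|\le1$. Let $\zeta_t$ be adapted, conditionally centered, and conditionally 1-sub-Gaussian. Put $\Omega_t=I+\sum_{t'<t}\chi_{t'}\chi_{t'}^\top$. With probability at least $1-\varepsilon$,

$$\Bigl\|\sum_{t'<t}\chi_{t'}\zeta_{t'}\Bigr\|_{\Omega_t^{-1}}^2\le2\log(1/\varepsilon)+d\log(1+T)\quad\text{for all }t\le T.\tag{6}$$

Moreover, deterministically,

$$\sum_{t\le T}\|\chi_t\|^2_{\Omega_t^{-1}}\le2d\log(1+T).\tag{7}$$

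We first derive a bound valid for arbitrary $\beta,\gamma>0$. Let $\mathbb E_t$ denote expectation given the history before round $t$, and define

$$K=\exp\Bigl(\frac\beta\gamma\sqrt{2\log T}+\frac{\beta^2}{2\gamma^2}\Bigr),\qquad I_t=K\,\mathbb E_tH_t(\tilde\theta_t)+\frac1T,\qquad\tau=\frac{2\nu}{\rho^2}\Bigl(T+\frac{\log T}\mu\Bigr).$$

Since $\mathbb E_tH_t(\tilde\theta_t)=\mathbb E_t\|\phi_t\|^2_{\Sigma_t^{-1}}$, inequality (7) gives

$$\mathbb E\sum_{t\le T}I_t\le\Gamma:=2Kd\log(1+T)+1.$$

Call round $t$ *regular* if

$$\|\hat\theta_t-\theta^*\|_{\Sigma_t}\le\beta\qquad\text{and}\qquad\sum_ib_i^\top\Sigma_tb_i\le\tau.$$

The second condition holds for all $t\le T$ with probability at least $1-1/T$. To see this, write

$$\sum_ib_i^\top\Sigma_tb_i=\sum_i\|b_i\|^2+\sum_{t'<t}\sum_i\tilde e_i(X_{t'})^2.$$

By (3), the first sum and each variable $\sum_i\tilde e_i(X_{t'})^2$ are at most $\nu/(\mu\rho^2)$. These variables are independent with mean at most $\nu/\rho^2$. The claim follows from Markov's inequality and the bound $\mathbb Ee^W\le e^{2\mathbb EW}$ for $W\in[0,1]$.

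Fix a regular round, and let $\delta\sim N(0,\gamma^2\Sigma_t^{-1})$. Let $\bar\theta$ be any point on the segment from $\hat\theta_t$ to $\theta^*$. Under the law of $\bar\theta+\delta$, its likelihood ratio against the law of $\tilde\theta_t$ is $\exp(\epsilon N+\epsilon^2/2)$, with $N$ standard normal and $\epsilon\le\beta/\gamma$. This exceeds $K$ with probability at most $1/T$. Since $0\le H_t\le1$,

$$\mathbb E_tH_t(\bar\theta+\delta)\le I_t.\tag{8}$$

The conditional regret of the round is $D_1+D_2+D_3$, where

$$\begin{aligned}D_1&=V(\theta^*)-\mathbb E_tV(\theta^*+\delta),\\ D_2&=\mathbb E_tV(\theta^*+\delta)-\mathbb E_tV(\hat\theta_t+\delta),\\ D_3&=\mathbb E_t\bigl[U_{\tilde\theta_t}(q(\tilde\theta_t))-U_{\theta^*}(q(\tilde\theta_t))\bigr].\end{aligned}$$

To bound $D_1$, put $\sigma=\gamma\sqrt\tau$. The centered Gaussian vector $Z$ of Lemma 3 has $\mathbb E_t\|Z\|^2\le\sigma^2$. Gaussian concentration therefore gives $\Pr_t(\|Z\|>\sigma(1+y))\le e^{-y^2/2}$ for $y\ge0$. Truncating at $y=\sqrt{2\log T}$ and using (8),

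$$D_1\le\Lambda\kappa\Bigl[\sigma\bigl(1+\sqrt{2\log T}\bigr)I_t+\frac\sigma T\Bigr]\le4\Lambda\kappa\gamma\sqrt{\tau\log T}\,I_t.$$

For the other terms, note that $\|G(q(\theta),s)\|_{\Sigma_t^{-1}}\le\Lambda\sqrt{H_t(\theta)}$ for all $\theta$ and $s$. Integrating the expected gradient along the segment, Lemma 1 and (8) give

$$D_2\le\Lambda\beta\sqrt{I_t}.$$

By Cauchy–Schwarz,

$$D_3\le\Lambda\,\mathbb E_t\Bigl[\sqrt{H_t(\tilde\theta_t)}\,\|\tilde\theta_t-\theta^*\|_{\Sigma_t}\Bigr]\le\Lambda(\beta+\gamma\sqrt d)\sqrt{I_t}.$$

The expected total regret of the regular rounds is thus at most

$$\Lambda(2\beta+\gamma\sqrt d)\sqrt{T\Gamma}+4\Lambda\kappa\gamma\sqrt{\tau\log T}\;\Gamma.\tag{9}$$

*Proof of Theorem 1.* The stated parameters give $K\le e^{\sqrt2+1/2}<7$, so $\Gamma\le Cd\log T$. Hence (9) is within the claimed bound.

By (6), each round is irregular with probability at most $2/T$. The regret of any round is at most $2\Lambda\|\tilde\theta_t-\theta^*\|$. Integrating the tail in (6) gives $\mathbb E\|\tilde\theta_t-\theta^*\|^2\le C\beta^2+\gamma^2d$. By Cauchy–Schwarz, the irregular rounds contribute at most $C\Lambda(\beta+\gamma\sqrt d)\sqrt T$, which is also within the bound. ∎

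*Proof of Theorem 2.* Let $S_{j,n}$ be the sum of the first $n$ noise terms for pair $j$. Apply the sub-Gaussian maximal inequality on each dyadic range of $n$, and take a union bound. With probability at least $1-\varepsilon/3$, for all $j$ and $1\le n\le T$,

$$S_{j,n}^2/n\le L:=4\log\bigl(6|\mathcal X||\mathcal A|\log_2(2T)/\varepsilon\bigr).$$

If pair $j$ has occurred $n_j$ times before round $t$, Cauchy–Schwarz gives

$$\Bigl\|\sum_j\phi_jS_{j,n_j}\Bigr\|^2_{\Sigma_t^{-1}}\le\sum_{j:n_j>0}S_{j,n_j}^2/n_j.$$

We may therefore define regular rounds using $\beta=\sqrt d+\sqrt{|\mathcal X||\mathcal A|L}=O(\sqrt{\log\log T})$. Then $K=T^{o(1)}$, and (9) is $T^{1/2+o(1)}$. For large $T$, all rounds are regular with probability at least $1-2\varepsilon/3$. Markov's inequality, applied to the regret of the regular rounds, completes the proof. ∎

## C Proofs for Section 5.2

**The problem.** Let $m=\lceil\log(10T)\rceil$. A context is a triple $(i,\xi,z)$. The courthouse $i\in\{1,\dots,m\}$ and the sign $\xi$ are uniform and independent. Given these, $z=\xi$ with probability $(1+\rho)/2$, and $z=-\xi$ otherwise. We may assume $\rho\le1/2$.

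The actions are the levels $a\in\{0,1/k,2/k,4/k,\dots,1\}$. Level $a$ costs $a$, and the budget is 1. The feature vector equals $\frac12(1,z,a\xi)$ in the $i$-th block of $\mathbb R^{3m}$ and vanishes elsewhere. We write $\theta=(\alpha_i,u_i,v_i)_{i\le m}$ as in (1), and set $\theta^*=0$.

The reward is $r=y+\Delta(2a-a^2)$, with $\Delta\in(0,1)$ chosen below. For each $i$, we penalize $f_i=y\,\mathbf 1\{\text{courthouse}=i\}$ on the group $\{\xi=1\}$ with weight one. Using singleton groups, we also impose the action-parity penalty

$$\lambda\sum_{x,a}\bigl|\Pr(\pi(x)=a)-\Pr(\pi(X)=a)\bigr|.\tag{10}$$

The welfare weights are $w_s(i,\xi,z)=1-s_i\xi$, so $\Lambda=2$ and $\nu=m+1$. Write $\mathbf 1_i$ for the indicator of courthouse $i$. The space $\mathcal B$ is spanned by the functions $\mathbf 1_i$ and $z\mathbf 1_i$, with $\mu=1/(4m)$. Since $P1=1$ and $P(\xi\mathbf 1_i)=\rho z\mathbf 1_i$, the canonical correlation is $\rho$.

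Within a block, remove the common factor $\frac12$ from the features. Every determinant of three feature or coordinate vectors is then a multiple of $1/k$ and has absolute value at most 6. Thus $\kappa\le6k$. The identity $\phi_{(x,1)}=k\phi_{(x,1/k)}-(k-1)\phi_{(x,0)}$ gives $\kappa\ge k$.

**Step 1: The sampled LP.** Call a policy *uniform* if it ignores the context. Replacing any policy by its average over contexts removes (10). It changes the remaining utility by at most $2\|\theta\|$ times the sum in (10). Hence every maximizer is uniform when $\|\theta\|<\lambda/2$.

For the analysis, modify the algorithm to play level zero whenever $\|\tilde\theta_t\|\ge\lambda/2$. The modified algorithm always plays uniform policies. On the event constructed below, it coincides with the original.

Consider a uniform policy whose level has mean $\bar a$ and second moment $\overline{a^2}$. Up to a constant, its utility is

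$$\Delta(2\bar a-\overline{a^2})-\frac1{2m}\|\rho u+\bar av\|_1.$$

Comparing a maximizer with level zero gives $\bar a(\|v\|_1-4m\Delta)\le2\rho\|u\|_1$. Consequently,

$$\|v\|_1\ge8m\Delta\quad\Longrightarrow\quad\bar a\le4\rho\|u\|_1/\|v\|_1.\tag{11}$$

A maximizer also has the smallest second moment among distributions with its mean. Mixing the two levels adjacent to $\bar a$ uses no level above $\max\{2\bar a,1/k\}$. Therefore

$$\overline{a^2}\le2\bar a^2+\bar a/k.\tag{12}$$

**Step 2: Sampled treatment effects are large.** Let $A_t$ be the level played in round $t$, and put $N_t=(1+\sum_{t'<t}A_{t'}^2)^{1/2}$. The $v$-block of $\Sigma_t$ is diagonal, with entries at most $N_t^2$. Given the history and the other sampled coordinates, $\tilde v_t$ therefore has density at most $(N_t/(\gamma\sqrt{2\pi}))^m$.

An $\ell_1$ ball of radius $m\epsilon$ has volume $(2m\epsilon)^m/m!\le(2e\epsilon)^m$. Thus the inequality

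$$\|\tilde v_t\|_1\ge\frac{m\gamma}{6N_t}\tag{13}$$

fails with conditional probability at most $(e/(3\sqrt{2\pi}))^m\le e^{-m}\le1/(10T)$. It holds for all $t\le T$ with probability at least $0.9$.

**Step 3: Sampled main effects are small.** We claim that for a universal $C_0$, with probability at least $0.9$, every $t\le T$ satisfies

$$\|\tilde\theta_t\|_{\Sigma_t}\le C_0\gamma\log T,\qquad\|\tilde u_t\|_\infty\le\frac{C_0\gamma\log^2T}{\sqrt t}.\tag{14}$$

The first bound follows from (6) and Gaussian concentration, since $d=O(\log T)$ and $\gamma\ge1$.

For the second, fix a courthouse $i$. For each of its clients, let $\zeta=z-\rho\xi$ and $\chi=\frac12(1,\xi,A\xi)$. Because the policy is uniform, $\zeta$ is centered and 1-sub-Gaussian given the past and $\chi$. Also $|\zeta|\ge1/2$.

Take any $\theta$ with $u_i=1$, and put $\vartheta=(\alpha_i,\rho,v_i)$. Summing over the $n_{it}$ clients of courthouse $i$ before round $t$,

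$$\theta^\top\Sigma_t\theta\ge\|\vartheta\|^2+\sum(\zeta/2+\chi^\top\vartheta)^2\ge\frac14\Bigl(\sum\zeta^2-\Bigl\|\sum\chi\zeta\Bigr\|^2_{(I+\sum\chi\chi^\top)^{-1}}\Bigr).$$

The last step minimizes over $\vartheta$. By (6), the right side is at least $n_{it}/16-C\log T$. A Chernoff bound gives $n_{it}\ge(t-1)/(2m)-C\log T$. For large enough $C$, both statements hold for all $i$ and $t\le T$ with probability at least $0.95$.

Combining them with $\Sigma_t\succeq I$ and rescaling yields

$$\theta^\top\Sigma_t\theta\ge\frac{t\,u_i^2}{C\log^2T}\quad\text{for all }\theta.$$

The first bound in (14) now implies the second, after enlarging $C_0$. We set $\lambda=3C_0\gamma\log T$, so the modification in Step 1 is inactive whenever (14) holds.

**Step 4: Information accumulates slowly.** Define

$$\eta=24C_0\rho\log^2T,\qquad B=1+\eta\sqrt T/k,\qquad\Delta=\frac1{1440B}.$$

Choose $c$ in the theorem small enough that $\eta\le1/(2\log T)$. Let $\iota$ be the first round in which (13) fails, (14) fails, or $N_t>30B$. Set $\iota=T+1$ if there is no such round. The event $\{t<\iota\}$ is determined before $A_t$ is drawn.

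For $t<\iota$, inequality (13) gives $\|\tilde v_t\|_1\ge m/(180B)=8m\Delta$. Then (11), (13), and (14) imply

$$\bar a_t\le\eta N_t/\sqrt t\le\eta\le1/2,\tag{15}$$

where we used $N_t^2\le t$. Since $N_{t+1}-N_t\le A_t^2/(2N_t)$, inequalities (12) and (15) give

$$\mathbb EN_{(t+1)\wedge\iota}\le\Bigl(1+\frac{\eta^2}t\Bigr)\mathbb EN_{t\wedge\iota}+\frac\eta{2k\sqrt t}.$$

Iterating from $N_1=1$, we obtain $\mathbb EN_\iota\le e^{\eta^2(1+\log T)}B\le3B$. Hence $\Pr(N_\iota>30B)\le0.1$. Together with Steps 2 and 3, this shows that $\iota=T+1$ with probability at least $0.7$.

On that event the modified and original algorithms agree. Since $V(\theta^*)=\Delta$, the regret in each round is

$$\Delta\bigl(1-2\bar a_t+\overline{a_t^2}\bigr)\ge\Delta(1-\bar a_t)^2\ge\Delta/4.$$

Thus $R_T\ge T/(5760B)$, which proves Theorem 3. ∎

**A fixed number of courthouses.** Now fix $m$, and take $\rho=0$, $k=1$, and $\Delta=(10T)^{-1/m}/9$. By Step 1, the modified algorithm offers no assistance unless $\|\tilde v_t\|_1\le4m\Delta$. As long as none has been offered, $N_t=1$, and the volume bound of Step 2 shows that this event has conditional probability at most $(9\Delta)^m=1/(10T)$.

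By (6) and Gaussian concentration, we can choose $\lambda$ so large that the modification is never used with probability at least $0.9$. With probability at least $0.8$, no assistance is then offered in any round, and $R_T=T\Delta\ge cT^{1-1/m}$. This holds for every $\gamma\ge1$.
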